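\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newenvironment{theorem-repeat}[1]{\begin{trivlist}
\item[\hspace{\labelsep}{\bf\noindent Theorem~\ref{#1}.}]\itshape}{\end{trivlist}}

\newcommand{\adj}{\mathrm{adj}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Adjustment Complexity of Random Greedy Coloring, Color by Color}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random greedy coloring visits the nodes of a graph in a uniformly random order and gives each node the smallest available color. Its first color class is the random greedy maximal independent set. Censor-Hillel, Haramaty and Karnin proved that inserting or deleting an edge or a node changes this class by at most one node in expectation. We ask what happens to the second class, the third, and the $j$-th.

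The answer is \emph{doubly exponential} in $j$. For all sufficiently large $j$ and $\Delta$, the expected number of adjustments to the first $j$ classes, for the worst change to a graph of maximum degree $\Delta$, is
\[
\min\left\{\Delta^{2^{\Theta(j)}},\ 2^{\Theta(\Delta)}\right\}.
\]
Thus every fixed number of classes can be maintained with polynomially many adjustments in $\Delta$, while the first $O(\log\Delta)$ classes already need exponentially many. When the order is kept fixed, the lower bound holds on forests.

On graphs that become forests after removing $O(\log\Delta)$ nodes, the lower bound holds for \emph{every} dynamic algorithm whose output is distributed as the random greedy coloring, even a centralized one that resamples its randomness. The cost of maintaining this distribution is therefore $2^{\Theta(\Delta)}$ adjustments per change, which settles a question left open by the same authors.
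\end{abstract}

\section{Introduction}
A simple way to maintain a structure in a changing network is to choose a random order of the nodes once, and to keep the output equal to that of the sequential greedy algorithm under this order. The resulting algorithm is \emph{history independent}: the distribution of its output is determined by the current graph. Its cost is measured in \emph{adjustments}, the number of nodes whose output changes after an edge or a node is inserted or deleted. For a maximal independent set (MIS), Censor-Hillel, Haramaty and Karnin~\cite{CHK} proved that this cost is at most $1$ in expectation.

The greedy MIS is the first layer of a larger object. The greedy, or first-fit, coloring gives color $1$ to the greedy MIS, color $2$ to the greedy MIS of the remaining nodes, and so on. In~\cite[Section 5]{CHK} the cost of maintaining the entire coloring is estimated as $2^\Delta$, where $\Delta$ is the maximum degree, by letting the number of affected nodes double from each color to the next. The authors ask whether this cost can be avoided, or whether any lower bound can be proved.

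In this paper we ask a finer question: \emph{how stable is the $j$-th color class?} Doubling suggests about $2^j$ adjustments, regardless of the degree. That bound would be valid if each class used a fresh random order, but in the greedy coloring all classes share one order, and the second class already behaves differently.

To see this, take a node $v$ with $\Delta$ disjoint paths $(v,u_i,w_i)$ attached to it, and let all nodes arrive at independent uniform times in $[0,1]$. If $v$ arrives at time $t$, it gets color $2$ with probability $(1-t^2/2)^\Delta-(1-t)^\Delta$, which is $\Omega(1)$ for $t=\Theta(1/\sqrt\Delta)$. It then denies color $2$ to a constant fraction of the nodes $u_i$. Deleting $v$ therefore changes the second class by $\Omega(\sqrt\Delta)$ nodes in expectation. Given this, it is not clear that the cost of a fixed class is even polynomial in $\Delta$.

\subsection{Our Contribution}
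Let $\adj_j(\Delta)$ be the expected number of nodes that enter or leave one of the first $j$ color classes, for the worst topology change between graphs of maximum degree at most $\Delta$. We show that it is indeed polynomial for every fixed $j$.

\begin{theorem-repeat}{thm:upper}
For all $j\ge1$ and $\Delta\ge2$, it holds that $\adj_j(\Delta)\le\min\{5^j\Delta^{2^{j+1}-2},\,e^\Delta\}$.
\end{theorem-repeat}

The bound $e^\Delta$ is the standard count of paths along which the order increases~\cite{NO}; the first bound is new. Both have the right form.

\begin{theorem-repeat}{thm:forest}
There is a constant $\gamma>0$ such that, for all sufficiently large $j$ and $\Delta$, it holds that $\adj_j(\Delta)\ge\min\{\Delta^{2^{\gamma j}},\,2^{\gamma\Delta}\}$, even for a change of one edge in a forest.
\end{theorem-repeat}

A history independent algorithm need not keep its order fixed. It only has to preserve the distribution of its output, and it could try to stop a long cascade by resampling part of its randomness. Our third result rules this out.

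\begin{theorem-repeat}{thm:any}
Let $\gamma,j,\Delta$ be as in Theorem~\ref{thm:forest}. For every dynamic algorithm whose output is distributed as the random greedy coloring, some edge change causes at least $\min\{\Delta^{2^{\gamma j}},\,2^{\gamma\Delta}\}$ expected adjustments to the first $j$ classes, and so does some node change. The graphs involved have maximum degree at most $\Delta$ and become forests after removing $O(\log\Delta)$ nodes.
\end{theorem-repeat}

In particular, the optimal cost of maintaining the random greedy coloring is $2^{\Theta(\Delta)}$. The best lower bound we know of before this work is the easy $\Omega(\Delta)$, obtained by deleting a node of a clique under a fixed order. In terms of the number of nodes $n$, we obtain a lower bound of $n^{\Omega(1)}$ on graphs of maximum degree at most $\log^3 n$ (Corollary~\ref{cor:n}).

\textbf{The Challenge:} A node competes for color $j$ only once all smaller colors have appeared around it. The $j$-th class is therefore a greedy MIS in which every node has a \emph{release time}. An adversary who could choose the release times could impose an order of its choice. Here they are produced by the random order itself, and the question is how precisely a graph can schedule them.

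\textbf{The Upper Bound:} The release of a node is certified by fewer than $2^{j-1}$ earlier arrivals. We show that in every graph these arrivals can be moved earlier, all together, without changing any color assigned so far. This limits how suddenly nodes can be released. Without releases, the expected number of paths along which a change is spreading does not grow. With them, it grows with the time $t$ at most like $t^{2^j}$.

\textbf{The Lower Bound:} We construct trees, called \emph{clocks}, that release a node near a prescribed time, and whose precision doubles with every $O(1)$ additional colors. With $O(\log\Delta)$ colors and degree $\Delta$ the precision reaches $O(1/\Delta)$. This lets us schedule $\Omega(\Delta)$ generations of a tree one after the other, so that a change at the root multiplies as it descends.

\textbf{Arbitrary Algorithms:} For Theorem~\ref{thm:any} we show that the one-node marginals of the distribution move. The obstacle is cancellation, since a topology change disturbs many colors at once and their effects may have opposite signs. We isolate a single color exactly, using a signed combination of graphs that differ in a small gadget.

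\subsection{Related Work}
\textbf{Dynamic MIS and coloring:} Following~\cite{CHK}, the random greedy MIS was maintained in polylogarithmic expected update time~\cite{BDHSS,CZ} and under parallel batches of changes~\cite{BBDFL}. A $(\Delta+1)$-coloring can be maintained in constant expected amortized time~\cite{HP}, with no requirement on its distribution. Barba et al.~\cite{Barba} prove lower bounds on recoloring that come from a shortage of colors. In our setting colors are plentiful, and the cost comes from the prescribed distribution. In the terminology of~\cite{VY,YZ}, Theorem~\ref{thm:any} is a lower bound on the worst-case \emph{sensitivity} of random greedy coloring, measured in earth mover's distance.

\textbf{Local simulation of greedy algorithms:} Nguyen and Onak~\cite{NO} bound the dependencies of random-order greedy algorithms by $2^{O(\Delta)}$. For MIS, Yoshida, Yamamoto and Ito~\cite{YYI} reduce this to a polynomial for an average node. Dalirrooyfard, Makarychev and Mitrovi\'c~\cite{DMM} give a supermartingale proof of such a bound by counting \emph{dangerous paths}. Our pending sequences in Section~\ref{sec:upper} are adapted from these paths, and for the first color our count is essentially theirs. What we add is the control of release times.

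\textbf{First-fit in random order:} Earlier work concerns the number of colors used. This number can be far from optimal in general graphs~\cite{Kucera}, and is $\Theta(\log n/\log\log n)$ in expectation on the worst forests~\cite{BGLP,Frei}; see~\cite{Ye} for other graph classes. The trees of Claim~\ref{claim:Z} are those of Bosek et al.~\cite{BGLP}, with different parameters. Sharpening a threshold by alternating conjunctions and disjunctions, as our clocks do, goes back to Moore and Shannon~\cite{MS} and Valiant~\cite{Valiant}.

\section{Dynamic Greedy Colorings}
\label{sec:setup}
We generate the random order by giving each node $x$ an independent \emph{arrival time} $\tau(x)$, uniform in $[0,1]$. We ignore ties, which have probability zero. The color $\varphi_G(x)$ is the smallest positive integer that is not the color of an earlier neighbor of $x$ in $G$. Equivalently, $\varphi_G$ is the unique proper coloring in which every node has an earlier neighbor of each smaller color. The nodes of color $i$ form \emph{class $i$}, which is the greedy MIS of the nodes outside classes $1,\dots,i-1$.

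A \emph{topology change} inserts or deletes one edge, or one node with its incident edges. Let $G$ and $G'$ differ by one change, and use the same arrival times in both. A node $x$ of both graphs is \emph{adjusted} if $\varphi_G(x)\ne\varphi_{G'}(x)$, and its \emph{level} is then $\min\{\varphi_G(x),\varphi_{G'}(x)\}$. We define $\adj_j(\Delta)$ as the supremum, over all such pairs of maximum degree at most $\Delta$, of the expected number of adjusted nodes of level at most $j$. The main theorem of~\cite{CHK} gives $\adj_1(\Delta)\le1$, and $\adj_{\Delta+1}(\Delta)$ is the cost of the entire coloring.

As in~\cite{CHK}, the adversary is oblivious. A dynamic algorithm has its \emph{output distributed as the random greedy coloring} if, after every fixed sequence of changes that produces a graph $G$, its output has the distribution of $\varphi_G$. Our lower bounds place no limit on its computation, memory or communication.

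\section{A Polynomial Bound for Every Fixed Color}
\label{sec:upper}
In this section we prove the following.

\begin{thm}
\label{thm:upper}
For all $j\ge1$ and $\Delta\ge2$, it holds that $\adj_j(\Delta)\le\min\{5^j\Delta^{2^{j+1}-2},\,e^\Delta\}$.
\end{thm}

Let $G$ be the larger of the two graphs. Unless stated otherwise, colors refer to $G$. The \emph{sources} are the endpoints of the changed edge or the neighbors of the changed node, so there are at most $\Delta$ of them. A node is \emph{$i$-free} at a given time if none of its neighbors that have arrived has color $i$. An \emph{$i$-chain} is a path $x_1,\dots,x_\ell$, with $\ell\ge1$, in which arrival times increase, all colors are at least $i$, and each $x_{h+1}$ is $i$-free just before $x_h$ arrives.

\paragraph{Outline of the proof:} Lemma~\ref{lem:cover} reaches every adjusted node from a source using at most one chain of each color. Lemma~\ref{lem:chains} bounds the expected number of $i$-chains that start at a given node. It holds after an arbitrary initial part of the process, which allows us to multiply the bounds for different colors.

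\begin{lem}
\label{lem:cover}
Every adjusted node of level at most $j$ is the last node of a path that starts at a source, has increasing arrival times, and splits into an $i_1$-chain, \dots, an $i_u$-chain, in this order, for some $i_1<\dots<i_u\le j$.
\end{lem}
\begin{proof}
Let $x$ be an adjusted node of level $i$ that is not a source, so that it has the same neighbors in both graphs. If $\varphi_G(x)=i$, let $y$ be an earlier neighbor with $\varphi_{G'}(y)=i$. If $\varphi_{G'}(x)=i$, let $y$ be the earliest neighbor with $\varphi_G(y)=i$; it precedes $x$ because $\varphi_G(x)>i$. In both cases $x$ is $i$-free just before $y$ arrives. Since both colorings are proper, $y$ is adjusted, and its level is at most $i$.

Repeat this step from $y$. Arrival times decrease, so we reach a source. Read forwards, the resulting path has nondecreasing levels, and its nodes of level $i$ form an $i$-chain.
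\end{proof}

\begin{lem}
\label{lem:chains}
Suppose that some \emph{initial} nodes have already arrived and been colored, and that the other nodes arrive at independent uniform times in $(0,1]$. For every non-initial node $x$, the expected number of $i$-chains that start at $x$ is at most $e(\Delta+1)\Delta^{2^i-2}$.
\end{lem}

Fix $i$ and $x$, put $q=2^i-2$, and write \emph{free} for $i$-free. A node is \emph{ready} at time $t$ if it has not arrived, and each of the colors $1,\dots,i-1$ appears on a neighbor that has arrived. Consider a sequence $(x_1,\dots,x_\ell;y)$, where $x_1,\dots,x_\ell$ is a path starting at $x$, and $y$ is either a neighbor of $x_\ell$ or a special symbol $\bot$. We regard $\bot$ as always ready and free. The sequence is \emph{pending} at time $t$ if:
\begin{enumerate}
\item[(P1)] the nodes $x_1,\dots,x_{\ell-1}$ have arrived in this order, their colors are at least $i$, and for every $h<\ell$ the node $x_{h+1}$ was free just before $x_h$ arrived;
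\item[(P2)] $x_\ell$ is ready, and $y$ is ready and free.
\end{enumerate}
The next claim shows that a pending sequence is unlikely to have become ready very recently.

\begin{claim}
\label{claim:scale}
For every sequence $(x_1,\dots,x_\ell;y)$ and all $t,\theta\in(0,1)$,
\[
\Pr[\text{it is pending at time $t$, and $x_\ell$ and $y$ are ready at time $\theta t$}]\ \ge\ \theta^q\Pr[\text{it is pending at time $t$}].
\]
\end{claim}
\begin{proof}
Condition on the set $U$ of non-initial nodes that arrive by time $t$, on their colors, and on the arrival times of those whose color is at least $i$. This determines whether the sequence is pending at time $t$; assume that it is. By the characterization of $\varphi_G$ in Section~\ref{sec:setup}, the arrival times of the other nodes of $U$ are uniform on a set $\Omega$, defined as follows: all times are in $(0,t]$, and each $u\in U$ has an earlier neighbor of every color smaller than $\min\{\varphi_G(u),i\}$.

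Given a point of $\Omega$, the \emph{$h$-witness} of a node is its earliest neighbor of color $h$. Let $W$ be the smallest set that contains the non-initial $h$-witnesses of $x_\ell$ and $y$ for all $h<i$, and that contains, along with each node $w$, its non-initial $h$-witnesses for all $h<\varphi_G(w)$. The symbol $\bot$ has no witnesses. By induction on $h$, a node of color $h$ brings at most $2^{h-1}$ nodes into $W$, including itself. Hence $|W|\le2(2^{i-1}-1)=q$.

Multiply the arrival times of the nodes of $W$ by $\theta$. A node of $W$ still follows its witnesses, as they are initial or in $W$. A node of $U\setminus W$ keeps its time, and its neighbors can only move earlier. The new point is therefore in $\Omega$, and at this point $x_\ell$ and $y$ are ready at time $\theta t$.

Every witness used in the definition of $W$ remains the earliest neighbor of its color. Thus the new point defines the same set $W$, and the original point can be recovered from it. Our map is therefore injective, and it is piecewise linear with Jacobian $\theta^{|W|}\ge\theta^q$. Its image has at least a $\theta^q$ fraction of the volume of $\Omega$.
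\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chains}]
Let $X(t)$ be the expected number of pending sequences at time $t$. It is a polynomial in $t$, because being pending depends only on which nodes have arrived and in what order. We first show that
\begin{equation}
\label{eq:drift}
X'(t)\le\Big(\frac qt-\frac1{1-t}\Big)X(t)\qquad\text{for }0<t<1 .
\end{equation}
Compare the times $t-\eta$ and $t$, for $\eta\to0$. Each node that has not yet arrived does so in this interval with probability $\eta/(1-t)+O(\eta^2)$. Two or more arrivals occur with probability $O(\eta^2)$, and can be ignored.

Some sequences become pending because $x_\ell$ or $y$ becomes ready. By Claim~\ref{claim:scale} with $\theta=1-\eta/t$, their expected number is at most $(1-\theta^q)X(t)\le q\eta X(t)/t$.

Any other newly pending sequence already satisfied (P2) at time $t-\eta$, so it is (P1) that became true. Such a sequence has the form $(x_1,\dots,x_\ell,y;z)$, where $(x_1,\dots,x_\ell;y)$ was pending at time $t-\eta$ and $x_\ell$ has just arrived. We charge it to this shorter sequence.

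Now fix a sequence $(x_1,\dots,x_\ell;y)$ that is pending at time $t-\eta$. If $y=\bot$, nothing is charged to it, and it stops being pending if $x_\ell$ arrives. Otherwise, let $d$ be the number of ready and free neighbors of $y$ other than $x_\ell$. If $x_\ell$ arrives, at most $d+1$ sequences are charged, since $z$ is one of these neighbors or $\bot$. On the other hand, each of $d+2$ possible arrivals stops the sequence from being pending: that of $x_\ell$, that of $y$, and that of any of the $d$ neighbors, which would take color $i$. In either case, the expected charge minus the probability of ceasing to be pending is at most $-\eta/(1-t)+O(\eta^2)$. Summing over the sequences proves~\eqref{eq:drift}.

Put $\bar X(t)=X(t)/(1-t)$. By~\eqref{eq:drift}, the function $\bar X(t)/t^q$ is nonincreasing. Using only that $x_1,\dots,x_{\ell-1}$ have arrived in order and that $x_\ell$ has not arrived, we also have
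\[
\bar X(t)\le(\Delta+1)\sum_{\ell\ge1}\frac{(\Delta t)^{\ell-1}}{(\ell-1)!}=(\Delta+1)e^{\Delta t}.
\]
Use this bound for $t\le1/\Delta$, and the monotonicity from then on. This gives $\bar X(t)\le e(\Delta+1)\Delta^q$ for all $t<1$.

Finally, $x_1,\dots,x_\ell$ is an $i$-chain exactly when $(x_1,\dots,x_\ell;\bot)$ is pending just before $x_\ell$ arrives. Since $x_\ell$ arrives at rate $1/(1-t)$, the expected number of chains is at most $\int_0^1\bar X(t)\,dt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We count the paths of Lemma~\ref{lem:cover}. At most $\Delta^\ell$ paths with $\ell$ nodes start at a source, and each has increasing times with probability $1/\ell!$. This gives the bound $e^\Delta$.

For the other bound, let $K_i=e(\Delta+1)\Delta^{2^i-2}$. Whether a given path splits into chains in a given way is determined once its last node arrives. Conditioned on the process up to that moment, the remaining arrival times are independent and uniform in the remaining interval. After rescaling time, Lemma~\ref{lem:chains} shows that the expected number of ways to append an $i$-chain is at most $\Delta K_i$. The same bound holds for the first chain. Summing over all sets $\{i_1,\dots,i_u\}$, we get
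\[
\adj_j(\Delta)\le\prod_{i=1}^j(1+\Delta K_i)\le\prod_{i=1}^j5\Delta^{2^i}=5^j\Delta^{2^{j+1}-2}.\qedhere
\]
\end{proof}

\section{A Doubly Exponential Cascade}
\label{sec:lower}
We now construct the forests that give the lower bound.

\begin{thm}
\label{thm:forest}
There is a constant $\gamma>0$ such that, for all sufficiently large $j$ and $\Delta$, it holds that $\adj_j(\Delta)\ge\min\{\Delta^{2^{\gamma j}},\,2^{\gamma\Delta}\}$, even for a change of one edge in a forest.
\end{thm}

Fix the constants $r=64$, $\eps=1/(8r)$ and $\kappa=\eps^r$. The construction has two parameters, an integer $s\ge s_0$ and a real $M\ge M_0$, where $s_0$ and $M_0$ are sufficiently large absolute constants. We put
\[
p=2^s,\qquad c=2rs+1,\qquad L=pM,\qquad \delta=L^{-1/10}.
\]
Our graphs will have maximum degree at most $ML=pM^2$, and a single change will cause at least $M^{p/32}$ expected adjustments to class $c$. In the construction, $O(\cdot)$ hides absolute constants, and $o(\cdot)$ refers to $M\to\infty$, uniformly in $s$. We often use that $c=O(\log L)$ and $L^2\delta^r=o(\delta)$. The colors below $c$ are divided into the \emph{palettes} $P_m=\{rm+1,\dots,rm+r\}$, for $0\le m\le2s-1$.

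The \emph{own color} of a rooted tree is the color of its root when the tree is colored in isolation. The tree \emph{supplies} $h$ by time $t$ if its root arrives by time $t$ and its own color is $h$. We identify a child of a node with the subtree rooted at that child. A child that arrives before its parent receives its own color, whatever happens outside its subtree. Hence the own color of a tree is the smallest color that no child supplies before the root arrives.

\paragraph{Outline of the proof:} A clock is a family of trees that supplies a whole palette by a time $T$ with constant probability, and rarely does so much earlier. A node above a clock, which we call a gate, can reach a higher color only after all $r$ colors of the palette are supplied. This conjunction has a sharper threshold than each single color, so many gates together form a better clock on a higher palette. We then attach clocks with increasing times to the generations of a tree.

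\subsection{Gates and Clocks}
We begin with trees that supply a prescribed color almost surely.

\begin{claim}
\label{claim:Z}
For every $h\le c$ there is a rooted tree $Z_h$ whose own color is always at most $h$, and differs from $h$ with probability at most $\delta^4/M$. Each of its nodes has $o(ML)$ children.
\end{claim}
\begin{proof}
Let $R=\lceil M\sqrt L\rceil$ and $\eta=L^{-9/20}/M$. The children of the root of $Z_h$ are $R$ copies of each of $Z_1,\dots,Z_{h-1}$. By induction its own color is at most $h$. Call it \emph{faulty} if its own color is not $h$.

We show by induction that, given any arrival time of the root after $(h-1)\eta$, the tree $Z_h$ is faulty with probability at most $ce^{-R\eta/2}$. This is at most $1/2$, since $R\eta\ge L^{1/20}$. For $g<h$, each copy of $Z_g$ has its root arrive in $((g-1)\eta,g\eta]$ and is not faulty with probability at least $\eta/2$. So no copy supplies $g$ in time with probability at most $e^{-R\eta/2}$, and a union bound over $g$ completes the induction. Altogether, $Z_h$ is faulty with probability at most $c\eta+ce^{-R\eta/2}\le\delta^4/M$.
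\end{proof}

\begin{defn}
Let $P$ be a palette, $1\le q\le p$ and $1/M\le T\le\eps^2$. A \emph{$(q,T)$-clock on $P$} is a finite family of disjoint rooted trees such that:
\begin{enumerate}
\item[(C1)] the own color of every member is always at most $\max P$;
\item[(C2)] for all $h\in P$ and $t\le T$, the expected number of members that supply $h$ by time $t$ is at most $\eps((t/T)^q+\delta)$;
\item[(C3)] with probability at least $\kappa/2$, every color of $P$ is supplied by time $T$.
\end{enumerate}
\end{defn}

Given such a clock and a color $b$ with $\max P<b\le c$, a \emph{gate with output $b$} is a rooted tree whose root has three kinds of children:
\begin{itemize}
\item the members of the clock;
\item the \emph{frame}, which consists of $\lceil M/\delta^2\rceil$ copies of $Z_h$ for every color $h<b$ outside $P$;
\item possibly some \emph{extra} trees, provided that the expected number of extra trees with own color in $P$ is at most $\eps\delta/2$.
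\end{itemize}
The gate is \emph{open} at time $t$ if its children supply all of $P$ by then. It is \emph{framed} at time $t$ if the frame supplies all colors $h<b$ outside $P$ by then. It \emph{misfires} if it is open but not framed when its root arrives. Let $\alpha(t)$ be the probability that it is open at time $t$, and let $A(t)=\int_0^t\alpha(u)\,du$. Since $\alpha$ is nondecreasing, $A$ is convex. By (C3), we have $\alpha(T)\ge\kappa/2$.

\begin{lem}
\label{lem:gate}
A gate with output $b$ over a $(q,T)$-clock on $P$ has the following properties.
\begin{enumerate}
\item[(a)] It is framed at time $\delta/M$ with probability at least $1-\delta^r$.
\item[(b)] For $t\le T$, it holds that $A(t)\le\frac{2\kappa t}{rq}(t/T)^{rq}+\delta^r$.
\item[(c)] Its own color lies strictly between $\max P$ and $b$ with probability at most $2\delta^r$.
\item[(d)] It supplies $b$ by time $t$ with probability at most $A(t)$. If it has no extra trees, this probability is at least $A(t)-2\delta^r$, and its own color is always at most $b$.
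\end{enumerate}
\end{lem}
\begin{proof}
Each copy of $Z_h$ supplies $h$ by time $\delta/M$ with probability at least $\delta/(2M)$. The event in (a) thus fails with probability at most $ce^{-1/(2\delta)}\le\delta^r$.

A member of the frame has its own color in $P$ only if it is faulty, and the expected number of faulty members is at most $2c\delta^2\le\eps\delta/2$. Let $t\le T$ and $u=(t/T)^q$. For each $h\in P$, the expected number of children that supply $h$ by time $t$ is then at most $\eps(u+2\delta)$. Different colors must be supplied by different children, and the children are independent. A union bound over $r$-tuples of distinct children gives $\alpha(t)\le\eps^r(u+2\delta)^r$. If $u\ge4r\delta$ this is at most $2\kappa u^r$, and otherwise it is at most $\delta^r$. Hence
\begin{equation}
\label{eq:alpha}
\alpha(t)\le2\kappa(t/T)^{rq}+\delta^r ,
\end{equation}
and (b) follows by integration.

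Since $\delta/M\le\delta T$, inequality~\eqref{eq:alpha} gives $\alpha(\delta/M)\le2\delta^r$. Together with (a), the gate misfires with probability at most $\delta^r+(\delta/M)\alpha(\delta/M)\le2\delta^r$. An own color above $\max P$ requires the gate to be open when its root arrives, and if this color is below $b$ then the gate has misfired. This proves (c) and the upper bound in (d). Without extra trees, all children have own colors below $b$. The own color of the gate is then at most $b$, and equals $b$ whenever the gate is open and framed at the arrival of its root. This proves the rest of (d).
\end{proof}

\begin{lem}
\label{lem:clock}
For all $T\in[2/M,\eps^2]$ and $s\le m\le2s-1$, there is a $(p,T)$-clock on $P_m$ with $O(L)$ members, in which every node has $o(ML)$ children.
\end{lem}
\begin{proof}
Each clock we build consists of $r$ groups of trees, one for each color of its palette. For (C3), it suffices that the expected number of members of each group that supply its color in time is at least $\eps-\eps^2-o(1)$. Indeed, each group then succeeds with probability at least $1-\exp(-\eps+\eps^2+o(1))\ge\eps(1-2\eps)$, and all groups succeed with probability at least $\kappa(1-2\eps r)\ge\kappa/2$.

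\emph{The base.} For $T\in[1/M,\eps^2]$, take $N=\lfloor\eps/T\rfloor$ copies of $Z_h$ for each $h\in P_0$. Property (C1) is clear. The expected number of members that supply $h$ by time $t$ is at most $Nt+rN\delta^4/M\le\eps(t/T+\delta)$. The expected number of copies of $Z_h$ that supply $h$ by time $T$ is at least $N(T-\delta^4/M)\ge\eps-\eps^2-o(1)$. So this is a $(1,T)$-clock on $P_0$.

\emph{The doubling step.} Suppose that we have a $(q,T)$-clock on $P$, where $q\le p/2$ and $T'=T/(1-\frac1{4q})\le\eps^2$. We build a $(2q,T')$-clock on any palette $P'$ above $P$. For $b\in P'$, consider the gate with output $b$ over the given clock, without extra trees, and denote its function $A$ by $A_b$. Since $T'-T=T'/(4q)$,
\[
\frac{\kappa}{8L}\le\frac{\kappa T'}{8q}\le A_b(T')\le T'\le\eps^2 .
\]
For $t\le T$, Lemma~\ref{lem:gate}(b) and $r=64$ now give
\begin{equation}
\label{eq:early}
\frac{A_b(t)}{A_b(T')}\le\frac14\Big(\frac tT\Big)^{2q}+O(L\delta^r)\le\Big(\frac t{T'}\Big)^{2q}+O(L\delta^r),
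\end{equation}
where we used $(T/T')^{2q}\ge1/2$. The first inequality also shows that $A_b(T)\le A_b(T')/2$. Hence, for $T\le t\le T'$, convexity and Bernoulli's inequality give
\begin{equation}
\label{eq:late}
\frac{A_b(t)}{A_b(T')}\le1-\frac{T'-t}{2(T'-T)}=1-2q\,\frac{T'-t}{T'}\le\Big(\frac t{T'}\Big)^{2q}.
\end{equation}

The new clock consists of $N_b=\lfloor\eps/A_b(T')\rfloor=O(L)$ disjoint copies of this gate, for each $b\in P'$. Property (C1) follows from Lemma~\ref{lem:gate}(d). The color $b$ can be supplied by its own group, or by a gate with a larger output. By Lemma~\ref{lem:gate}(c,d), \eqref{eq:early} and~\eqref{eq:late}, the expected number of members that supply it by time $t\le T'$ is at most
\[
N_bA_b(t)+O(L\delta^r)\le\eps(t/T')^{2q}+O(L\delta^r),
\]
which proves (C2). Property (C3) follows from $N_b(A_b(T')-2\delta^r)\ge\eps-\eps^2-o(1)$.

\emph{Iterating.} Apply the doubling step $s$ times, using the palettes $P_0,P_1,\dots,P_{s-1}$ and finally $P_m$. To end at the required time $T$, start from $T\prod_{u=0}^{s-1}(1-2^{-u-2})\ge T/2\ge1/M$. The root of each gate has $O(L)+c\lceil M/\delta^2\rceil=o(ML)$ children, and all other nodes belong to copies of the trees $Z_h$.
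\end{proof}

\subsection{The Cascade Tree}
We now stack $k$ generations of gates, all with output $c$. A gate whose root arrives too early typically takes a color from its palette, and this must not open the gate above it. We therefore give each generation a lower palette than the one before. Once in $s$ generations we run out of palettes and return to the highest one. There we use only one extra tree, which is too little to disturb its parent.

Formally, let $k$ be the largest multiple of $s$ that is at most $p/2$, so that $k\ge p/4$. For $1\le i\le k$, put
\[
T_i=\frac2M(eM)^{(i-1)/p},\qquad I_i=\Big[T_i,\Big(1+\frac1p\Big)T_i\Big],\qquad m(i)=s+((-i)\bmod s).
\]
We have $2/M\le T_i\le2\sqrt{e/M}\le\eps^2$, and the intervals $I_1,\dots,I_k$ are disjoint and appear in this order. For $i<k$, let $D_i=1$ if $s$ divides $i$, and $D_i=\lceil L/T_i\rceil$ otherwise. Let $D_k=0$. For $i=k,\dots,1$, define $Q_i$ to be the gate with output $c$ over the $(p,T_i)$-clock on $P_{m(i)}$ given by Lemma~\ref{lem:clock}, whose extra trees are $D_i$ copies of $Q_{i+1}$.

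We check the condition on the extra trees by downward induction on $i$. If $s$ does not divide $i$, then $P_{m(i)}$ lies strictly between $P_{m(i+1)}$ and $c$. By Lemma~\ref{lem:gate}(c), the expected number of extra trees with own color in $P_{m(i)}$ is at most $2D_i\delta^r\le2L^2\delta^r\le\eps\delta/2$. If $s$ divides $i$ and $i<k$, then the colors of $P_{m(i)}$ are among those of the frame of $Q_{i+1}$. The single extra tree can have such an own color only if it is not framed when its root arrives. By Lemma~\ref{lem:gate}(a), this has probability at most $\delta/M+\delta^r\le\eps\delta/2$.

Every node of $Q_1$ has at most $ML/2+o(ML)$ children. So the maximum degree is at most $pM^2$, even if we give the root another neighbor.

Let $x_1$ be the root of $Q_1$, and let $Y$ be the set of roots of the copies of $Q_k$ in it. For a node of $Y$, consider the path $x_1,\dots,x_k$ that leads to it. The \emph{side children} of $x_i$ are its children that are not on this path. We call the node \emph{good} if, for every $i$, it holds that $\tau(x_i)\in I_i$, and that by time $\tau(x_i)$ the side children of $x_i$ supply all of $1,\dots,c-1$ and do not supply $c$.

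\begin{lem}
\label{lem:good}
The expected number of good nodes is at least $M^{p/16}$.
\end{lem}
\begin{proof}
Fix a path. The conditions for different values of $i$ depend on disjoint sets of nodes, so they are independent.

Among the children of $x_i$, only the extra trees can supply $c$. For $i<k$, the interval $I_i$ ends before $t^*=e^{1/p}T_i\le2T_i$, and $(t^*/T_{i+1})^p=1/M$. By Lemma~\ref{lem:gate}(b,d), applied to $Q_{i+1}$, the probability that some extra tree supplies $c$ by time $t^*$ is at most
\[
D_i\Big(\frac{2\kappa t^*}{rp}M^{-r}+\delta^r\Big)=O(M^{1-r}+L^2\delta^r)=o(1).
\]
By (C3) and Lemma~\ref{lem:gate}(a), the clock and the frame of $x_i$ supply all of $1,\dots,c-1$ by time $T_i$ with probability at least $\kappa/2-\delta^r$. The condition for $i$ therefore holds with probability at least $\frac\kappa4|I_i|=\frac{\kappa T_i}{4p}$.

There are $\prod_{i<k}D_i$ paths. In the expected number of good nodes, each index $i$ that is not divisible by $s$ thus contributes a factor of at least $\kappa M/4$, and each other index contributes a factor of at least $\kappa/(2pM)$. As $\kappa M/4\ge2\sqrt M$ and $s\ge8$, every block of $s$ consecutive indices contributes at least
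\[
\Big(\frac{\kappa M}4\Big)^{s-1}\frac{\kappa}{2pM}\ \ge\ \frac{(2\sqrt M)^s}{pM^2}=M^{s/2-2}\ \ge\ M^{s/4}.
\]
The product over the $k/s$ blocks is at least $M^{k/4}\ge M^{p/16}$.
\end{proof}

To \emph{forbid} a color $h$ means to color $Q_1$ greedily, except that $x_1$ may not use $h$. This is the effect on $Q_1$ of an additional neighbor of $x_1$ that arrives earlier and has color $h$.

\begin{lem}
\label{lem:flip}
Fix the arrival times. Forbidding $c+1$ does not change class $c$. Forbidding $c$ changes the membership in class $c$ of every good node. Moreover, when $c$ is forbidden, the nodes of $Y$ can only enter class $c$ if $k$ is even, and can only leave it if $k$ is odd.
\end{lem}
\begin{proof}
Forbidding a color does not affect the smaller classes, which gives the first statement.

On the path to a good node, $x_{i+1}$ arrives after $x_i$, and the side children that arrive before $x_i$ receive their own colors. Hence $x_1$ has color $c$ exactly when $c$ is not forbidden, and for $i>1$ the node $x_i$ has color $c$ exactly when $x_{i-1}$ does not. This gives the second statement.

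For the third, we claim that no node at even distance from $x_1$ enters class $c$, and no node at odd distance leaves it. Consider the earliest node that violates this, and recall that the smaller classes are unchanged. If it enters, then an earlier neighbor of it has left. If it leaves, then it is not $x_1$, so an earlier neighbor of it has entered. In both cases this neighbor is an earlier violation, a contradiction. The nodes of $Y$ are at distance $k-1$ from $x_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
Take the disjoint union of $Q_1$ and $Z_c$, and insert an edge between their roots. With probability at least $1/M$, independently of the arrival times in $Q_1$, the tree $Z_c$ supplies $c$ by time $T_1=2/M$. In this case every good node enters or leaves class $c$. By Lemma~\ref{lem:good}, the expected number of adjustments to class $c$ is at least $M^{p/16-1}\ge M^{p/32}$.

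It remains to choose the parameters. Let $s$ be the largest integer with $2rs+1\le j$ and $2^sM_0^2\le\Delta$, and let $M=\sqrt{\Delta/p}$. For large $j$ and $\Delta$ we have $s\ge s_0$ and $M\ge M_0$. Also, $c\le j$, all degrees are at most $\Delta$, and $M^{p/32}=(\Delta/p)^{p/64}$, where $\Delta/p\ge2$.

If $2^{s+1}M_0^2>\Delta$, this quantity is at least $2^{\Delta/(128M_0^2)}$. Otherwise $2r(s+1)+1>j$, so $s\ge j/256$. Since $\log_2\Delta=s+\log_2(\Delta/p)\le(s+1)\log_2(\Delta/p)$, we then get
\[
(\Delta/p)^{p/64}\ge\Delta^{2^s/(64(s+1))}\ge\Delta^{2^{s/2}}\ge\Delta^{2^{j/512}}.
\]
In both cases, for $\gamma=\min\{1/512,\,1/(128M_0^2)\}$,
\begin{equation}
\label{eq:params}
M^{p/32}\ge\min\{\Delta^{2^{\gamma j}},\,2^{\gamma\Delta}\},
\end{equation}
as required.
\end{proof}

\section{History Independence}
\label{sec:any}
So far, the two graphs were colored with the same order. We now allow any way of passing from one output distribution to the other.

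\begin{thm}
\label{thm:any}
Let $\gamma,j,\Delta$ be as in Theorem~\ref{thm:forest}. For every dynamic algorithm whose output is distributed as the random greedy coloring, some edge change causes at least $\min\{\Delta^{2^{\gamma j}},\,2^{\gamma\Delta}\}$ expected adjustments to the first $j$ classes, and so does some node change. The graphs involved have maximum degree at most $\Delta$ and become forests after removing $O(\log\Delta)$ nodes.
\end{thm}

We keep the notation of Section~\ref{sec:lower}. For a graph $G$ that contains $Q_1$, let $F(G)$ be the expected number of nodes of $Y$ that have color $c$ in $\varphi_G$. When $G$ changes to $G'$, every algorithm as in the theorem makes at least $|F(G)-F(G')|$ expected adjustments to class $c$.

\paragraph{Outline of the proof:} By Lemma~\ref{lem:flip}, a new neighbor of $x_1$ that has color $c$ pushes $F$ far in one direction. However, a new neighbor may also have a smaller color, and we do not control the effect of this. We find a signed combination of gadgets in which all smaller colors cancel, at every arrival time. Its coefficients are only $2^{O(c)}$, which is negligible compared with $M^{p/16}$.

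For integers $a,b\ge0$ with $a+b\le c$, let $K_{a,b}^*$ be the complete multipartite graph with $a$ parts of size one and one additional part of size $b$. Let $G_{a,b}$ consist of $Q_1$, of $K_{a,b}^*$, and of a node $v$ adjacent to $x_1$ and to all nodes of $K_{a,b}^*$. Its maximum degree is at most $pM^2$, and removing the at most $c$ nodes of $K_{a,b}^*$ leaves a tree.

\begin{lem}
\label{lem:isolate}
There are $a,b\ge0$ with $a+b<c$ such that $|F(G_{a,b+1})-F(G_{a,b})|\ge cM^{p/32}$.
\end{lem}
\begin{proof}
Let $f(t,h)$ be the expected number of nodes of $Y$ with color $c$ in $Q_1$, when $h$ is forbidden if $\tau(x_1)>t$ and nothing is forbidden otherwise. By Lemmas~\ref{lem:good} and~\ref{lem:flip}, the quantity $(-1)^k(f(t,c)-f(t,c+1))$ is nonnegative for all $t$, and is at least $M^{p/16}$ for $t\le2/M$. Define a linear functional on polynomials in $t$ and $z$ that are divisible by $z$, by $\Lambda(t^uz^h)=\int_0^1t^uf(t,h)\,dt$. Then
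\begin{equation}
\label{eq:signal}
\big|\Lambda\big(t^c(z^{c+1}-z^c)\big)\big|\ \ge\ M^{p/16}\,\frac{(2/M)^{c+1}}{c+1}.
\end{equation}

Suppose that $v$ arrives at time $t$. Until then, the greedy algorithm colors $K_{a,b}^*$ by giving one color to each part, using the colors $1,2,\dots$ in the order in which the parts first appear. Let $h$ be one plus the number of parts that have appeared by time $t$. It is independent of the arrival times in $Q_1$. If $x_1$ arrives after $v$, then $v$ has color $h$, and otherwise $v$ has no effect on $Q_1$. Writing $w=z-1$, the probability generating function of $h$ is
\[
g_{a,b}(t,z)=z\,(1+tw)^a\,\big(1+w-w(1-t)^b\big),
\]
and therefore $F(G_{a,b})=\Lambda(g_{a,b})$.

Let $\partial_a$ and $\partial_b$ be the forward difference operators in $a$ and $b$. The first multiplies $(1+tw)^a$ by $tw$, and the second multiplies $(1-t)^b$ by $-t$. Hence, for $0\le u\le c-1$,
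\[
(\partial_a^u\partial_b^{c-u}g)_{0,0}=(-1)^{c-u+1}\,t^cz\,w^{u+1}.
\]
Since $z^{c+1}-z^c=zw(1+w)^{c-1}$, we obtain the identity
\[
t^c(z^{c+1}-z^c)=\sum_{u=0}^{c-1}(-1)^{c-u+1}\binom{c-1}{u}(\partial_a^u\partial_b^{c-u}g)_{0,0}.
\]
Each mixed difference is a signed sum of $2^{c-1}$ terms $g_{a,b+1}-g_{a,b}$ with $a+b<c$, so the right-hand side is a signed sum of $4^{c-1}$ such terms. Applying $\Lambda$ and using~\eqref{eq:signal}, we find one of them with
\[
|F(G_{a,b+1})-F(G_{a,b})|\ \ge\ M^{p/16}\,\frac{(2/M)^{c+1}}{4^{c-1}(c+1)}\ \ge\ cM^{p/16-3c}.
\]
Finally, $3c\le p/32$ for $s\ge s_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
The two graphs of Lemma~\ref{lem:isolate} differ in one node, whose degree is $a+1\le c$. Delete its edges one at a time. An isolated node has no effect on $F$, so one of these deletions changes $F$ by at least $M^{p/32}$. We thus have both a node change and an edge change that force $M^{p/32}$ expected adjustments to class $c$. The adversary builds one of the two graphs and then performs the change. Choose $s$ and $M$ as in the proof of Theorem~\ref{thm:forest}, so that $c\le j$ and $c=O(\log\Delta)$, and apply~\eqref{eq:params}.
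\end{proof}

The proof uses only that each node has the correct probability of receiving color $c$. It applies to insertions as well as to deletions, since the two graphs can be exchanged. Another choice of parameters gives a bound in terms of the number of nodes.

\begin{corollary}
\label{cor:n}
For infinitely many $n$, every dynamic algorithm whose output is distributed as the random greedy coloring makes at least $n^{1/96}$ expected adjustments on some edge change between graphs with at most $n$ nodes and maximum degree at most $\log_2^3n$.
\end{corollary}
\begin{proof}
Take $s$ large, $M=p$ and $n=p^{3p}$. The degrees are at most $p^3\le\log_2^3n$. The depth of $Q_1$ is at most $k+s+c\le p-2$, so the graphs have at most $n$ nodes. The expected number of adjustments is at least $p^{p/32}=n^{1/96}$.
\end{proof}

\section{Discussion}
A random order makes the greedy MIS stable because the graph cannot decide when a node competes for a place in it. In the greedy coloring, the smaller colors give this power back to the graph, with a precision that is exponential in their number. After $O(\log\Delta)$ colors, the count of all increasing paths is tight up to the constant in the exponent.

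Several questions remain. We have not optimized constants: for a large fixed $j$, the exponent of $\Delta$ lies between $2^{j/512}$ and $2^{j+1}$, and it would be interesting to find its exact growth rate. For two colors, we know only that $\adj_2(\Delta)$ lies between $\Omega(\sqrt\Delta)$ and $O(\Delta^6)$. We also do not know whether Theorem~\ref{thm:any} holds on forests, as the gadget that isolates a color contains cliques.

Finally, our lower bounds concern the random greedy distribution, and do not apply to other history independent colorings. It is natural to ask which of the useful properties of random greedy coloring can be obtained from a distribution that is cheap to maintain.

\end{document}
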